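\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}

\title{Salvo Defense of a Retreating Leader Against One Missile: The Exact Cover Region of the Wingman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wingman protects a retreating leader from one attacking missile by firing several defending missiles at once from one point. These missiles have identical dominance regions, which suggests that only the first one matters. We show that this is false, and we determine exactly the launch points from which some finite salvo saves the leader. The setting is planar simple motion with bounded speeds and point capture, where the leader is slower than the attacker and the defenders are at least as fast as the attacker. Extra missiles help if and only if the defenders' speed is less than the sum of the other two speeds. In that case the cover region is the convex hull of the one-missile region minus a family of discs given in closed form. Two missiles already do better than one, and no fixed number of missiles covers the whole region.
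\end{abstract}

\section{Introduction}\label{sec:intro}

An aircraft that can count on a teammate to intercept incoming missiles is able to press an attack further. To plan such an attack, the team must know from which positions the teammate can guarantee protection. This is a Game of Kind in the sense of Isaacs \cite{Isaacs}. For players with simple motion, such games are usually solved by comparing dominance regions, the sets of points that one player can reach before another.

This method gives the escape condition for a target with one defender \cite{Fast,Complete}. It has been justified for several faster defenders of a fixed convex area \cite{FuLiu} and for a class of games about the location of capture \cite{Dorothy}. Recent work treats one airborne defender of a surface target with positive capture radii \cite{Zhao}. Reasoning from the initial geometry also has known limits. Two defenders confined to a perimeter can stop an intruder that neither stops alone \cite{Shishika}, and the geometric policies for minimum-time capture by several pursuers need not form a feedback saddle point \cite{VonMoll}.

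Our question comes from the Beyond Visual Range game of Garcia, Casbeer, Tran, and Pachter \cite{BVR}. In its retreat stage a wingman fires two missiles from the same point, one against each attacking missile, while the leader holds a constant heading. Its attack stage, however, may end with only one interceptor in range. The wingman then has a missile to spare. Is anything gained by firing it, or many more, at the same attacker? Missiles that leave one point together have the same dominance region, so the geometric method predicts no gain.

The closest earlier work is the two-defender game of Casbeer, Garcia, and Pachter \cite{TwoDef}, which builds on the one-defender solution. We show that, unless the defenders are very fast, two of them save the leader from states in which each alone fails, even when they start together. The missiles fan out, and the leader chooses which one to join after the attacker has moved. Our main result is the exact extent of this effect for one attacker in the plane, with point capture and defenders at least as fast as the attacker. The attacker's strategy combines two classical ideas: parallel pursuit \cite{Petrosjan} and the radial strategy of the lion and man problem \cite{Littlewood,Lewin}. The leader's strategy is a sampled feedback in the manner of \cite{KS}.

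Section \ref{sec:conflict} describes the conflict and recalls the solution for one missile. Section \ref{sec:unlimited} solves the game for salvos of unrestricted size, and Section \ref{sec:finite} treats salvos of fixed size. Examples and conclusions are in Sections \ref{sec:ex} and \ref{sec:concl}. The appendices contain the proofs.

\section{The Salvo Conflict}\label{sec:conflict}

The players are the leader $B$, the attacking missile $A$, and defending missiles $D_1,\dots,D_m$. The defenders all start at time $0$ from the wingman's position $W$. The players move in the plane subject to
\begin{equation}
|\dot B|\le\alpha,\qquad |\dot A|\le 1,\qquad |\dot D_j|\le\gamma,\qquad 0<\alpha<1\le\gamma .
\end{equation}
These assumptions hold throughout. Speeds are bounded here, whereas in \cite{BVR} they are fixed. The range $|A-B|$ is denoted by $d$, and its initial value by $\rho>0$. In the \emph{relative frame}, the initial positions are $B=(0,0)$, $A=(\rho,0)$, and $W=(x,y)$.

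Capture occurs at the first time $t_f$ at which $A=B$. The blue team, made up of the leader and the defenders, wins if some defender meets $A$ or $B$ strictly before capture. A defender that has joined the leader can escort it from then on. By Theorem \ref{th:one} below, such a meeting can be forced once the leader is inside a defender's dominance region, which is the notion of escape used in \cite{BVR}.

Blue strategies are sampled feedbacks. Velocities are chosen from the observed positions at instants that do not accumulate, and are held constant in between. The \emph{cover region} $\mathcal C_m$ is the set of points $W$ from which some blue strategy with $m$ defenders wins against every attacker path. We write $\mathcal C_\infty=\bigcup_m\mathcal C_m$. Attacker strategies may use the leader's current velocity. Against a sampled feedback, such a strategy produces a well-defined path.

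Define the Apollonius disc $\mathcal A=\{z:|z-B|\le\alpha|z-A|\}$ and
\begin{equation}\label{eq:R}
R(A,B,D)=\frac{|B-D|-\alpha|A-D|}{|A-B|},\qquad \mathcal L=\{W:R(A,B,W)<\gamma\}.
\end{equation}
The region $\mathcal L$ is open and is bounded by a Cartesian oval. We denote its convex hull, which is also open, by $\mathcal H$. The next result is the known escape condition for one defender \cite{Fast,Complete}. We include a short proof in the present strategy class.

\begin{theorem}\label{th:one}
\textbf{One missile}. Let $m=1$. If $R(A,B,D_1)<\gamma$, the blue team wins by straight flight. If $R(A,B,D_1)>\gamma$, the attacker can capture the leader without the defender meeting either of them first.
\end{theorem}
\textit{Proof}. See Appendix A.

\section{The Unlimited Salvo}\label{sec:unlimited}

\subsection{Problem Formulation}

At time $t$ every defender lies on or inside the circle of radius $\gamma t$ about $W$. We call this circle the \emph{front}. A large salvo can occupy the front densely, so we consider the two-player game with payoff
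\begin{equation}\label{eq:J}
J=\gamma t_f-|B(t_f)-W|,
\end{equation}
where $J=+\infty$ if there is no capture. The attacker minimizes $J$ and the leader maximizes it. The function $\gamma t-|B(t)-W|$ is strictly increasing along every path. Hence $J>0$ means that the front passes the leader before capture.

Suppose that $\gamma<1+\alpha$. Let $s_0$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:s0}
\artanh(\alpha s)-\frac{\alpha s}{(1+\alpha s)^2}=\artanh\alpha-\frac{\alpha}{\gamma^2},
\end{equation}
and for $s\in[s_0,1]$ define
\begin{equation}\label{eq:u}
u(s)=\sqrt{s\Big(1-\frac{\gamma^2}{\alpha}\big[\artanh\alpha-\artanh(\alpha s)\big]\Big)} .
\end{equation}
For $s_0\le s<1$, let $\mathcal D(s)$ be the closed disc whose diameter joins the points $(x_-(s),0)$ and $(x_+(s),0)$ of the relative frame, where
\begin{equation}\label{eq:disc}
x_-(s)=\frac{\rho}{1-s+u(s)/u'(s)},\qquad x_+(s)=\frac{\rho}{1-s}.
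\end{equation}
The strategies also involve the following functions of $s$:
\begin{equation}\label{eq:aux}
a=\alpha s,\qquad P=\frac{\gamma}{1-a^2},\qquad c=\frac{u}{sP},\qquad
\theta=\arccos\frac{1-a^2-c^2}{2ac},\qquad \kappa=\frac{\alpha\sin\theta}{c}.
\end{equation}
Lemma \ref{lem:u} shows that all these quantities are well defined.

\subsection{Cover Region and Winning Strategies}

\begin{theorem}\label{th:main}
\textbf{Exact cover region}. If $\gamma\ge1+\alpha$, then $\mathcal C_m=\mathcal L=\mathcal H$ for every $m\ge1$. If $1\le\gamma<1+\alpha$, then
\begin{equation}\label{eq:main}
\mathcal C_\infty=\mathcal H\setminus\bigcup_{s_0\le s<1}\mathcal D(s).
\end{equation}
This set is open. A point at distance $\varepsilon>0$ from its complement belongs to $\mathcal C_m$ whenever $m\ge C\rho/\varepsilon$, where $C$ depends only on $\alpha$ and $\gamma$.
\end{theorem}
\textit{Proof}. See Appendix A.

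\begin{corollary}\label{cor:axis}
Let $1\le\gamma<1+\alpha$, and let $W=(x,0)$ with $x\ge\rho$. Then $W\in\mathcal L$ if and only if $x<\rho(\gamma-\alpha)/(1-\alpha)$, and $W\in\mathcal C_\infty$ if and only if $x<\rho/(1-\alpha s_0^2)$.
\end{corollary}
\textit{Proof}. See Appendix A.

We now describe the strategies, with the origin placed at $W$. Put $Y=sB-A$ and $n=Y/|Y|$, with $n=B/|B|$ when $Y=0$. Define
\begin{equation}\label{eq:F}
F(s)=u'(s)|Y|-u(s)\,B\cdot n,\qquad U(A,B)=\min_{s_0\le s\le1}F(s).
\end{equation}

\textit{Strategy of the attacker}. The attacker selects $s$ and steers by
\begin{equation}\label{eq:steer}
\dot A=s\dot B+wn,\qquad\text{with } w>0\text{ determined by }|\dot A|=1 .
\end{equation}
In the \emph{parallel phase}, $s$ and $n$ are constant, and the attacker pursues the fictitious point $sB$ until $Y=0$. In the \emph{radial phase}, $n=B/|B|$ and $s$ grows at the rate $\dot s=w/|B|$. The relation $A=sB$ then persists, so the attacker stays on the segment from the launch point to the leader. This strategy guarantees $J\le F(s)$ for the selected $s$. The choice $s=1$ is ordinary parallel pursuit, which is defined for every $\gamma$.

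\textit{Strategy of the leader}. The defenders fly along equally spaced rays. Until a straight run becomes nearly as good, the leader keeps $\gamma t+U$ from falling by using the velocity
\begin{equation}\label{eq:lead}
\dot B=\alpha(\cos\theta\,n+\sin\theta\,\nu),\qquad \nu=\pm n^\perp .
\end{equation}
Here $s$ is the minimizer in \eqref{eq:F}, and $n^\perp$ is $n$ rotated by $+\pi/2$. The sign is that of $A\times B$, and either sign may be taken when $A\times B=0$. Lemma \ref{lem:leader} gives the precise switching rule.

The attacker's guarantee depends only on the front. Therefore missiles fired later, by a wingman moving at speed at most $\gamma$, do not enlarge $\mathcal C_\infty$.

\section{The Finite Salvo}\label{sec:finite}

When $\gamma<1+\alpha$, the oval $\partial\mathcal L$ has an indentation on the attacker's side. One additional missile pushes the barrier outward along the whole indentation.

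\begin{theorem}\label{th:two}
\textbf{The second missile}. Let $1\le\gamma<1+\alpha$ and $W\in\partial\mathcal L$. If $W\in\mathcal H$, then $W$ is an interior point of $\mathcal C_2$, and the blue team needs to observe the attacker only once after launch. If $W\notin\mathcal H$, then $W\notin\mathcal C_\infty$. Moreover, $\mathcal C_2\setminus\mathcal C_1$ has nonempty interior.
\end{theorem}
\textit{Proof}. See Appendix B.

On the other hand, the number of missiles required tends to infinity at every point of the new barrier.

\begin{theorem}\label{th:nofinite}
\textbf{No fixed salvo is enough}. Let $1\le\gamma<1+\alpha$. The set $\mathcal H\cap\partial\mathcal C_\infty$ is nonempty. For every $m$, each of its points has a neighborhood disjoint from $\mathcal C_m$. In particular, $\mathcal C_m\ne\mathcal C_\infty$ for every $m$.
\end{theorem}
\textit{Proof}. See Appendix B.

\section{Examples}\label{sec:ex}

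The first example can be checked by hand. Let $\alpha=0.9$, $\gamma=1$, $B=(0,0)$, $A=(10,0)$, and $W=(11,0)$. Then $R=1.01>\gamma$, so one missile cannot save the leader.

Now fire two missiles toward $(0,4)$ and $(0,-4)$. They arrive at time $\sqrt{137}<12$. The leader loiters at the origin until time $7$, when the attacker's first coordinate is still at least $3$. One of the two points is then at distance at least $5$ from the attacker, who cannot reach it before time $12$. The leader flies to that point, arrives at time $7+4/0.9<12$, and is joined there by a defender.

Table \ref{tab} gives the thresholds of Corollary \ref{cor:axis}, together with the point where the positive $x$-axis leaves $\mathcal H$. For $\gamma=1$, a single missile fired from directly behind the attacker is useless. With $\alpha=0.9$, a salvo succeeds from as far behind the attacker as the leader is ahead of it.

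\begin{table}[htb]
\centering
\caption{Threshold of $x/\rho$ for a launch point $W=(x,0)$}
\label{tab}
\begin{tabular}{cc|c|ccc}
$\alpha$ & $\gamma$ & $s_0$ & one missile & unlimited salvo & convex hull\\ \hline
0.50 & 1.0 & 0.347 & 1.000 & 1.064 & 1.167\\
0.75 & 1.0 & 0.538 & 1.000 & 1.277 & 1.643\\
0.90 & 1.0 & 0.746 & 1.000 & 2.001 & 3.132\\
0.50 & 1.2 & 0.763 & 1.400 & 1.411 & 1.460
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For one attacker in the plane, point capture, and defenders at least as fast as the attacker, we obtained the exact set of launch points from which a salvo saves the leader. It exceeds the one-missile region precisely when $\gamma<1+\alpha$. The gain does not come from redundancy, since no missile in the model ever fails. It comes from the leader's freedom to postpone the choice of escort. For $\gamma<1+\alpha$ we have not determined the boundary of $\mathcal C_m$ for a fixed $m\ge2$, and we do not claim that the bound $C\rho/\varepsilon$ is sharp.

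\section*{Appendix A. Proofs for One Missile and for the Unlimited Salvo}

We use the following fact about straight flight. Suppose that the leader flies at constant velocity to $z$ and arrives at time $\tau\le|z-A|$. Capture at a time $t\le\tau$ would give $|z-A|\le t+\alpha(\tau-t)$. So the leader is not captured before $\tau$, nor at $\tau$ if $\tau<|z-A|$.

\textbf{Proof of Theorem \ref{th:one}}. Write $D=D_1$ and $X^*=(X-A)/|X-A|^2$. Then $|z-X|/|z-A|=|X-A|\,|z^*-X^*|$. This inversion maps $\mathcal A$ onto the disc with center $B^*$ and radius $\alpha/d$. Measuring the distance from $D^*$ to that disc gives
\[
\min_{z\in\mathcal A}\frac{|z-D|}{|z-A|}=\max\{R,0\},
\]
which also holds when $D=A$. In particular,
\begin{equation}\label{eq:Lunion}
\mathcal L=\{W:\ |W-z|<\gamma|z-A|\text{ for some }z\in\mathcal A\}.
\end{equation}
If $R<\gamma$, some interior point $z$ of $\mathcal A$ satisfies $|z-D|<\gamma|z-A|$. The leader and the defender can meet there at a time $\tau<|z-A|$.

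Let $R>\gamma$. Then $D\ne A,B$. The minimizer $z$ is unique, lies on $\partial\mathcal A$, and depends continuously on the state. Let the attacker head toward it at unit speed. The triangle inequality for $D^*,z^*,B^*$ gives
\[
R\le\frac{|z-D|}{|z-A|}+\frac{|A-D|}{|A-B|}\Big(\frac{|z-B|}{|z-A|}-\alpha\Big).
\]
With $z$ frozen, this holds at all nearby states and is an equality at the current one. The two sides therefore have the same time derivative, and so $\dot R\ge(R-\gamma)/|z-A|$. Since $(1-\alpha)|z-A|\le d\le|B-D|/R$, we obtain
\[
\dot R\ge(1-\alpha)R(R-\gamma)/|B-D| .
\]
The denominator grows at most linearly, so $R$ blows up in finite time and $d\to0$. Until then $R>\gamma$, so $D\ne A,B$. \hfill$\square$

\begin{lemma}\label{lem:front}
If an attacker strategy guarantees $J\le0$ against every leader path, then $W\notin\mathcal C_\infty$.
\end{lemma}
\textit{Proof}. Before capture the leader is strictly outside the front, because $\gamma t-|B-W|$ is strictly increasing. Suppose that $|A(t)-W|\le\gamma t$ at some $t<t_f$. Then $J\le0$ forces $\gamma=1$, and in every continuation it forces $A$ to fly along a ray from $W$ until capture. This ray is determined after an arbitrarily short time. The leader can then leave its line and stay off it, a contradiction. So the attacker is also strictly outside the front before capture. \hfill$\square$

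\begin{lemma}\label{lem:u}
Let $\gamma<1+\alpha$. Equation \eqref{eq:s0} has a unique root in $(0,1)$. We have $u(1)=1$, and $0<u(s)<s$ on $[s_0,1)$. On $[s_0,1]$ we have $\theta\in[0,\pi/2)$, and there is an angle $\varphi\in[0,\pi/2)$ with $\cos\varphi=c+a\cos\theta$ and $\sin\varphi=a\sin\theta$. Furthermore,
\begin{equation}\label{eq:uid}
u'=\frac{Pc}{2}+\frac{\gamma}{2c}=P\cos\varphi,\qquad u\kappa=P\sin\varphi,\qquad u''=\kappa^2u .
\end{equation}
The functions $\kappa$ and $u''$ vanish at $s_0$ and are strictly increasing.
\end{lemma}
\textit{Proof}. The left side of \eqref{eq:s0} is strictly increasing and vanishes at $s=0$. The right side is positive because $\gamma\ge1$. It is less than the left side at $s=1$ because $\gamma<1+\alpha$. This gives $s_0$.

The quantity $u^2/s-\gamma^2s/(1+a)^2$ equals $\gamma^2/\alpha$ times the left side of \eqref{eq:s0} minus its right side. Hence $u\ge\gamma s/(1+a)$, that is, $c\ge1-a$, with equality at $s_0$. Next, $(u^2/s)'=\gamma P>1$ and $u(1)=1$. Thus $u<s$ for $s<1$, and $c\le1-a^2$. These bounds on $c$ give $0<\cos\theta\le1$ and $\theta(s_0)=0$. The definition of $\theta$ says that $(c+a\cos\theta)^2+a^2\sin^2\theta=1$, which gives $\varphi$. It also gives
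\[
\cos\varphi=\frac{1-a^2+c^2}{2c},\qquad \frac{1-a^2}{c}=\cos\varphi+a\cos\theta .
\]
From $(u^2/s)'=\gamma P$ we obtain the formula for $u'$ and the identity $uu''+u'^2=P^2$. The rest of \eqref{eq:uid} follows. Differentiating $\kappa^2=(P^2-u'^2)/u^2$ yields
\begin{align*}
(\kappa^2)'&=\frac{2PP'}{u^2}-\frac{4u'\kappa^2}{u}
=\frac{4\alpha^2}{sc^2(1-a^2)}\big[1-\sin^2\theta\cos\varphi\,(\cos\varphi+a\cos\theta)\big]\\
&=\frac{4\alpha^2}{sc^2(1-a^2)}\big[\cos^2\theta+a^2\sin^4\theta-a\sin^2\theta\cos\theta\cos\varphi\big].
\end{align*}
The last bracket is at least $\frac12(\cos^2\theta+a^2\sin^4\theta)>0$. So $\kappa$ is strictly increasing, and so is $u''=\kappa^2u$. \hfill$\square$

The steering rule \eqref{eq:steer} gives $w\ge1-\alpha$. Expanding $|\dot A|^2=1$ also gives
\begin{equation}\label{eq:w}
2s\,\dot B\cdot n\ \ge\ \frac{1-\alpha^2s^2}{w}-w .
\end{equation}
In the relative frame, put
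\[
\hat t=\frac{\gamma\rho}{1-\alpha^2},\qquad \hat x=\frac{\rho^2-(1-\alpha^2)\hat t^2}{2\rho}<0 .
\]
Then $|\hat x|<\alpha\hat t$ if and only if $\gamma<1+\alpha$. In that case, define $\hat y=(\alpha^2\hat t^2-\hat x^2)^{1/2}$, the points $z^\pm=(\hat x,\pm\hat y)$, and the half-strip
\[
\mathcal S=\{(x,y):x>\hat x,\ |y|<\hat y\}.
\]
The points $z^\pm$ lie on $\partial\mathcal A$ at distance $\hat t$ from $A$. Since $c(1)=\rho/\hat t$, we have
\begin{equation}\label{eq:hat}
\hat y=\rho\kappa(1),\qquad \hat x+\gamma\hat t=\rho u'(1).
\end{equation}

\begin{lemma}\label{lem:hull}
If $W\notin\mathcal H$, parallel pursuit guarantees $J\le0$. If $\gamma\ge1+\alpha$, then $\mathcal H=\mathcal L$. If $\gamma<1+\alpha$, then
\[
\mathcal H\setminus\mathcal L\ \subset\ \mathcal S\cap\{x<\rho u'(1)\}\ \subset\ \mathcal H\ \subset\ \{x<\rho u'(1)\}.
\]
\end{lemma}
\textit{Proof}. In the relative frame, consider the compact convex set
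\[
\mathcal E=\{(z,t):|z|\le\alpha t,\ \ (1-\alpha^2)t^2+2\rho z_1\le\rho^2\}.
\]
Under parallel pursuit, $n=(-1,0)$ and $\int_0^{t_f}w\,dt=\rho$. Integrating \eqref{eq:w} and using $\int_0^{t_f}dt/w\ge t_f^2/\rho$ shows that $(B(t_f),t_f)\in\mathcal E$. Thus $J\le0$ unless $W$ belongs to the convex set
\[
\mathcal H'=\{W:|W-z|<\gamma t\text{ for some }(z,t)\in\mathcal E\}.
\]
If $z\in\mathcal A$, then $(z,|z-A|)\in\mathcal E$. By \eqref{eq:Lunion}, $\mathcal H\subset\mathcal H'$. On $\mathcal E$ we have $z_1+\gamma t\le\hat x+\gamma\hat t$, so $x<\hat x+\gamma\hat t$ on $\mathcal H'$.

Let $W\in\mathcal H'\setminus\mathcal L$, and let $(z,t)$ maximize $\gamma t-|W-z|$ over $\mathcal E$. The second constraint reads $|z-A|^2\ge|z|^2+(1-\alpha^2)t^2$. It follows that $z\in\mathcal A\subset\mathcal L$, so $z\ne W$. It also follows that $|z|<\alpha t$, since otherwise $|z-A|\ge t$ and $W\in\mathcal L$. Only the second constraint is therefore active. The Lagrange condition says that $W-z$ is a positive multiple of $(1,0)$ and that $t=\hat t$. Hence $z=(\hat x,y)$, with $\hat x^2+y^2<\alpha^2\hat t^2$.

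This is impossible if $\gamma\ge1+\alpha$, and then $\mathcal H'=\mathcal L$. Otherwise it places $W$ in $\mathcal S\cap\{x<\hat x+\gamma\hat t\}$. Each point $(x,y)$ of this rectangle lies between the points $(x,\pm\hat y)$, which belong to $\mathcal L$ by \eqref{eq:Lunion} with $z=z^\pm$. So the rectangle lies in $\mathcal H$, and $\mathcal H'=\mathcal H$. \hfill$\square$

\begin{lemma}\label{lem:attacker}
Let $\gamma<1+\alpha$ and $s\in[s_0,1]$. The strategy \eqref{eq:steer} guarantees $J\le F(s)$. Its parallel phase lasts at most $|Y|/(1-\alpha)$, and in its radial phase $\dot d\le-(1-\alpha)$. We have $F(1)=\rho u'(1)-x$. For $s<1$, $F(s)\le0$ if and only if $W\in\mathcal D(s)$, and $F(s)$ is continuous and negative for $W$ in the interior of $\mathcal D(s)$.
\end{lemma}
\textit{Proof}. Place the origin at $W$. A capture before the end of the parallel phase only lowers $J$, so we let the motion continue through it. In that phase, $|Y|$ decreases at the rate $w\ge1-\alpha$. In the radial phase,
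\[
\dot d=\dot B\cdot n-\sqrt{1-s^2(\dot B\cdot n^\perp)^2}\le\dot B\cdot n-\sqrt{1-(\dot B\cdot n^\perp)^2}\le-(1-\alpha),
\]
where the last step uses $|\dot B+(1-\alpha)n|\le1$. Capture therefore occurs.

Let $\Phi=\gamma t+u'(s)|Y|-u(s)B\cdot n$, with the current values of $s$ and $n$. Initially $\Phi=F(s)$. In the radial phase $\Phi=\gamma t-u(s)|B|$, so $\Phi$ does not increase at the change of phase. In both phases, \eqref{eq:uid}, \eqref{eq:w}, and $u=sPc$ give
\[
\dot\Phi=\gamma-u'w-u\,\dot B\cdot n\ \le\ \gamma\Big(1-\frac{w}{2c}-\frac{c}{2w}\Big)\ \le\ 0 .
\]
At capture either $s=1$ or $B=0$, and in both cases $\Phi=J$.

In the relative frame, $Y=(1-s)W-A$ and
\[
|Y|F(s)=\big[(1-s)W-A\big]\cdot\big[(u+(1-s)u')W-u'A\big].
\]
For $s=1$ this gives $F(1)$. For $s<1$ it is a positive multiple of $(x-x_+)(x-x_-)+y^2$. The case $Y=0$ is the boundary point $W=(x_+,0)$ of $\mathcal D(s)$, where $F(s)<0$. \hfill$\square$

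\begin{lemma}\label{lem:leader}
Let $\gamma<1+\alpha$, and suppose that initially $W\in\mathcal S$ and $U>0$. For every $\eta>0$, the leader has a sampled feedback that guarantees $J\ge-4\eta$.
\end{lemma}
\textit{Proof}. Place the origin at $W$, and write $\mathbf x=(A,B)$ and $\Delta=|A\times B|$. Let $\Sigma$ be the open set of states with $A\ne B$ for which $W$ lies in the half-strip built on the current positions. By \eqref{eq:hat}, $\Delta<\kappa(1)d^2$ on $\Sigma$. Let $\Omega=\Sigma\cap\{U<0\}$.

\emph{Step 1: $U$ is continuous where $A\ne B$.} The function $F$ is jointly lower semicontinuous in $(s,\mathbf x)$. So the minimum is attained, and $U$ is lower semicontinuous. If $Y=0$ at some $s$, then $s<1$ and $F$ is continuous from the right at $s$. Hence $U$ is the infimum of $F(s)$ over those $s$ with $Y\ne0$. Each such $F(s)$ is continuous near the given state, so $U$ is also upper semicontinuous.

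\emph{Step 2: the minimizer and the gradient on $\Omega$.} Since $U<0$, we have $B\ne0$, and every minimizer satisfies $B\cdot n>0$. Therefore $s\ge s_A:=A\cdot B/|B|^2$. Let $B_\perp=B-(B\cdot n)n$. If $\Delta>0$, then $B_\perp=-(\Delta/|Y|)\nu$, with $\nu$ as in \eqref{eq:lead}, and
\[
F'(s)=u''|Y|-u\frac{|B_\perp|^2}{|Y|}=\frac{u}{|Y|^3}\big(\kappa^2|Y|^4-\Delta^2\big).
\]
This derivative is negative at $s_0$ and positive at $1$. A minimizer thus satisfies
\begin{equation}\label{eq:crit}
\kappa(s)|Y|^2=\Delta .
\end{equation}
The left side is strictly increasing for $s\ge\max\{s_0,s_A\}$, so the minimizer is unique. If $\Delta=0$, then $F=[u'(s)(s-s_A)-u(s)]\,|B|$ on the same range, and this is strictly increasing. The unique minimizer is then $\max\{s_0,s_A\}$, and $n=B/|B|$.

By uniqueness and Step 1, the minimizer is continuous on $\Omega$. So is $n$, because $B\cdot n>0$ and $|B_\perp|^2=\kappa\Delta$. Where $\Delta>0$, the envelope theorem shows that $U$ is $C^1$. By \eqref{eq:crit}, the gradient of $F$ with respect to $Y$ is $u'n-uB_\perp/|Y|=u'n+u\kappa\nu$. Lemma \ref{lem:u} now gives
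\begin{equation}\label{eq:grad}
\nabla_AU=-P(\cos\varphi\,n+\sin\varphi\,\nu),\qquad \nabla_BU=saP(\cos\theta\,n+\sin\theta\,\nu).
\end{equation}
In particular, $U$ satisfies Isaacs' equation
\begin{equation}\label{eq:HJI}
\gamma+\alpha|\nabla_BU|-|\nabla_AU|=\gamma+a^2P-P=0 .
\end{equation}

\emph{Step 3: one sampling interval.} Let $\xi(\mathbf x)$ be the vector given by \eqref{eq:grad}, with either sign of $\nu$ when $\Delta=0$. We claim that
\begin{equation}\label{eq:sub}
U(\mathbf x')-U(\mathbf x)\ge\xi(\mathbf x)\cdot(\mathbf x'-\mathbf x)-o(|\mathbf x'-\mathbf x|),
\end{equation}
uniformly for $\mathbf x$ in compact subsets of $\Omega$. It suffices to check this as $\mathbf x$ and $\mathbf x'$ tend to a common point $\bar{\mathbf x}\in\Omega$. If $\Delta>0$ there, Step 2 applies.

Otherwise, the one-sided limits of the gradient at $\bar{\mathbf x}$ have the form $\bar\xi\pm P\sin\varphi\,(-n^\perp,sn^\perp)$. If $\sin\varphi\ne0$, then $s>s_0$ and $A=sB$. Since $\nabla(A\times B)=(-B^\perp,A^\perp)$, the limits equal $\bar\xi\pm k\nabla(A\times B)$, with the constant $k=P\sin\varphi/|B|\ge0$. Thus the gradient of $G=U-k\Delta$, taken off the quadric $\Delta=0$, tends to $\bar\xi$. Integrate it along segments that meet the quadric in at most two points, and extend to all segments by continuity. This gives
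\[
G(\mathbf x')-G(\mathbf x)=\bar\xi\cdot(\mathbf x'-\mathbf x)+o(|\mathbf x'-\mathbf x|).
\]
Also $\Delta(\mathbf x')-\Delta(\mathbf x)\ge\pm(A'\times B'-A\times B)$, with the sign used at $\mathbf x$. Adding $k$ times this inequality proves \eqref{eq:sub}.

Now let the leader hold the velocity \eqref{eq:lead} for a time $\delta$, starting in a given compact subset of $\Omega$. By \eqref{eq:grad}--\eqref{eq:sub}, $\gamma t+U$ decreases by at most $\delta\,\omega(\delta)$ whatever the attacker does, where $\omega(\delta)\to0$ as $\delta\to0$.

\emph{Step 4: the strategy.} Put $\Psi=\min\{U,0\}$ and $V=\max_{z\in\mathcal A}(\gamma|z-A|-|z|)$. Straight flight begun at time $t$ guarantees $J\ge\gamma t+V$.

We have $V\ge\Psi$ at the boundary points of $\Sigma$ with $A\ne B$. Indeed, the base of the half-strip is a chord of $\mathcal A$, and $V>0$ when $W$ lies on it. When $W$ lies on a side, the choice $z=z^\pm$ and \eqref{eq:hat} give $V\ge F(1)\ge U$. Moreover, on $\Sigma$ we have $U\le F(1)\le-|B|+O(d)$ and $V\ge-|B|$, so $\Psi-V\le O(d)$.

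Let $T=|B(0)|/(\gamma-\alpha)$. Survival until $T$ gives $J\ge0$, so only times up to $T$ matter. Fix a closed ball containing all states reachable by time $T+1$. Let $\mathcal Z$ be the set of states of $\Sigma$ in this ball with $\Psi-V\ge\eta$. By the previous paragraph, $\mathcal Z$ is a compact subset of $\Sigma$.

The leader samples with period $\delta$. In $\mathcal Z$ it uses \eqref{eq:lead} if $U\le-\eta$, and any velocity otherwise. At the first sample outside $\mathcal Z$ it changes to straight flight. Choose $\delta<1$ so small that a step from $\mathcal Z$ stays in $\Sigma$ and changes $U$ by less than $\eta$. Require also $T\omega(\delta)\le\eta$, where $\omega$ belongs to the compact set $\mathcal Z\cap\{U\le-\eta\}$.

By induction, $\gamma t+\Psi\ge-2\eta-t\,\omega(\delta)$ at every sample up to and including the change. A step that starts with $U>-\eta$ ends with $\Psi>-2\eta$, and Step 3 covers the other steps. At the change we have $V>\Psi-\eta$. Hence $J\ge-4\eta$. \hfill$\square$

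\textbf{Proof of Theorem \ref{th:main}}. The case $\gamma\ge1+\alpha$ follows from Theorem \ref{th:one} and Lemmas \ref{lem:front} and \ref{lem:hull}. Let $\gamma<1+\alpha$, and call the right side of \eqref{eq:main} $\mathcal K$. Lemmas \ref{lem:front}, \ref{lem:hull}, and \ref{lem:attacker} give $\mathcal C_\infty\subset\mathcal K$. Since $F(1)>0$ on $\mathcal H$, we have $\mathcal K=\mathcal H\cap\{U>0\}$. This set is open by Step 1 of the last proof.

If $W\in\mathcal K$, the leader can guarantee $J\ge-\eta$ for every $\eta>0$. Straight flight does so when $W\in\mathcal L$. Otherwise $W\in\mathcal S$, and Lemma \ref{lem:leader} applies.

Let $W$ be at distance $\varepsilon$ from the complement of $\mathcal K$. The constants below depend only on $\alpha$ and $\gamma$. In complex notation, membership in $\mathcal K$ depends only on $(W-B)/(A-B)$, and this ratio is bounded on $\mathcal K$. Hence there is a constant $C_1$ such that, up to time $t_0=\varepsilon/C_1$, no capture occurs and $W$ remains in the region $\mathcal K$ built on the current positions. The leader waits until $t_0$ and then applies the guarantee above. This ensures $J\ge\gamma t_0-\eta$, and so $J\ge t_0/2$ for small $\eta$.

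The front therefore passes the leader before capture, at a time $t_1\le|B(0)-W|/(\gamma-\alpha)\le C_2\rho$. Parallel pursuit from $t_1$ onward would give $J\le(\gamma+\alpha)d(t_1)/(1-\alpha)$. The leader's guarantee holds against this continuation too, so
\[
d(t_1)\ge\frac{(1-\alpha)\,t_0}{2(\gamma+\alpha)} .
\]
Let the $m$ defenders fly at full speed along equally spaced rays. At time $t_1$, one of them is within $\pi\gamma t_1/m$ of the leader. If $m>\pi t_1/d(t_1)$, this defender has $R<\gamma$, and the blue team wins by changing to the strategy of Theorem \ref{th:one}. That inequality holds whenever $m\ge C\rho/\varepsilon$, for a suitable $C$. \hfill$\square$

\textbf{Proof of Corollary \ref{cor:axis}}. The first statement follows from \eqref{eq:R}. Since $(s-u/u')'=uu''/u'^2$, the function $x_-$ increases continuously from $x_-(s_0)$ to $\rho u'(1)$. At $s_0$ we have $\varphi=0$ and $c=1-a$, so $u/u'=s_0(1-\alpha s_0)$ and $x_-(s_0)=\rho/(1-\alpha s_0^2)$. Now apply \eqref{eq:main} and Lemma \ref{lem:hull}. \hfill$\square$

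\section*{Appendix B. Proofs for the Finite Salvo}

\textbf{Proof of Theorem \ref{th:two}}. The case $W\notin\mathcal H$ is part of Theorem \ref{th:main}. Let $W\in\mathcal H\cap\partial\mathcal L$. Then $R=\gamma$, so there is $z\in\mathcal A$ with $|W-z|=\gamma\tau$, where $\tau=|z-A|$. Put $e=(W-z)/|W-z|$.

Because $W$ is interior to the convex hull of $\mathcal L$, some point $X\in\mathcal L$ has $e\cdot X>e\cdot W$. By \eqref{eq:Lunion}, there is $z'\in\mathcal A$, with $\tau'=|z'-A|$, such that
\[
e\cdot z'+\gamma\tau'>e\cdot W=e\cdot z+\gamma\tau .
\]
Let $z_\delta=z+\delta(z'-z)$ and $\tau_\delta=\tau+\delta(\tau'-\tau)$. The function $\gamma\tau_\delta-|W-z_\delta|$ vanishes at $\delta=0$ and has a positive derivative there. Fix $\delta\in(0,1)$ with $|W-z_\delta|<\gamma\tau_\delta$.

Until time $t_1=(1-\delta)\tau$, let $B$, $D_1$, and $D_2$ use the constant velocities $(z-B)/\tau$, $(z-W)/\tau$, and $(z_\delta-W)/\tau_\delta$. No capture is possible up to $t_1$. Let $\bar A=z+\delta(A-z)$, which is where the attacker arrives by flying straight toward $z$. There are two cases.

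If $A(t_1)\ne\bar A$, then $|z-A(t_1)|>\delta\tau$. So $z$ lies in the current Apollonius disc, and $|z-D_1(t_1)|=\gamma\delta\tau<\gamma|z-A(t_1)|$.

If $A(t_1)=\bar A$, the current Apollonius disc is the image of $\mathcal A$ under the homothety with center $z$ and ratio $\delta$. It therefore contains $z_\delta$. Moreover,
\[
|z_\delta-D_2(t_1)|<\gamma(\tau_\delta-t_1)=\gamma\delta\tau'=\gamma|z_\delta-\bar A| .
\]

In both cases $\min_jR(A,B,D_j)<\gamma$ at time $t_1$. The possible positions $A(t_1)$ form a compact disc that does not contain $B(t_1)$. The inequality is therefore uniform, and it survives a small translation of both defenders' paths. By Theorem \ref{th:one}, the blue team wins from a neighborhood of $W$ with a single observation at $t_1$.

Finally, let $x_1=\rho(\gamma-\alpha)/(1-\alpha)$. Then
\[
\rho u'(1)-x_1=\frac{\rho(1+\alpha-\gamma)^2}{2(1-\alpha^2)}>0,
\]
so $(x_1,0)\in\mathcal H\cap\partial\mathcal L$ by Lemma \ref{lem:hull}. The points $(x,0)$ with $x>x_1$ have $R>\gamma$. Hence the open set $\{R>\gamma\}$ meets the interior of $\mathcal C_2$. \hfill$\square$

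The next lemma says that, from a barrier state of the radial phase, the attacker strictly defeats a new salvo fired from any one point on or inside the front.

\begin{lemma}\label{lem:recenter}
Let $\gamma<1+\alpha$ and $\sigma\in(s_0,1)$. There are $s'\in(\sigma,1)$ and $\eta(\sigma)>0$ with the following property. If $A=\sigma B\ne0$ and $|W'|\le(u(\sigma)+\eta(\sigma))|B|$, then $F(s')$, computed with $W'$ as the launch point, is less than $-\eta(\sigma)|B|$.
\end{lemma}
\textit{Proof}. Put $h=(1-\sigma)/(1+u(\sigma))$, $l=u(\sigma)h<h$, and $s=\sigma+l=1-h$. Since $u''$ is increasing, Taylor's formula at $s$ gives
\[
\frac{u(s)}{h}+u'(s)+\frac h2u''(s)\ \le\ \frac{u(1)}{h}=\frac{u(\sigma)}{l}\ \le\ \frac{u(s)}{l}-u'(s)+\frac l2u''(s).
\]
Because $u''(s)>0$, it follows that $u(s)/u'(s)>2hl/(h-l)$.

Use the relative frame of $(A,B)$, whose range is $d=(h+l)|B|$. Then \eqref{eq:disc} gives
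\[
x_-(s)<\frac{d\,(h-l)}{h(h+l)}=(1-u(\sigma))|B|,\qquad x_+(s)=\frac dh=(1+u(\sigma))|B| .
\]
The two right-hand values are the ends of the axial diameter of the disc $|W'|\le u(\sigma)|B|$. For $s'$ slightly greater than $s$, this disc lies in the interior of $\mathcal D(s')$. Lemma \ref{lem:attacker}, compactness, and invariance under rotation and scaling give $\eta(\sigma)$. \hfill$\square$

\textbf{Proof of Theorem \ref{th:nofinite}}. The connected set $\mathcal H$ contains points of $\mathcal C_\infty$, and it also contains the point $(x_-(s_0),0)\notin\mathcal C_\infty$. So it meets $\partial\mathcal C_\infty$.

Let $W_0\in\mathcal H\cap\partial\mathcal C_\infty$. There $U=0$, so $F(\bar s)=0$ for some $\bar s<1$. This forces $Y\ne0$, and hence $F(\bar s)$ is continuous in the launch point near $W_0$. Fix $m$. A number $\varepsilon>0$ will be chosen last. Take $W$ so close to $W_0$ that $F(\bar s)\le\varepsilon$, and place the origin at $W$.

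The attacker starts with \eqref{eq:steer} and the parameter $\bar s$. As before, we let the motion continue through any earlier capture. By the proof of Lemma \ref{lem:attacker}, in the radial phase
\begin{equation}\label{eq:eps}
\gamma t\le u(s)|B|+\varepsilon\le|B|+\varepsilon .
\end{equation}
Also $|B(t)-B(0)|\le\alpha t$, and $B(0)\ne W_0$. So in this phase $t$ and $|B|$ are bounded above and $|B|$ is bounded away from zero, uniformly for small $\varepsilon$ and for $W$ near $W_0$. In particular, $s$ increases continuously to $1$.

Put $K=1+7(\gamma+1)/(1-\alpha)^2$. We will choose numbers
\[
\max\{\bar s,1-1/K\}<\sigma_1<\dots<\sigma_{m+1}<1 .
\]
Let $t_k$ be the time at which $s=\sigma_k$, and write $B_k=B(t_k)$ and $d_k=(1-\sigma_k)|B_k|$. Since $u(\sigma_k)<\sigma_k$, \eqref{eq:eps} gives $|B_k|>|A(t_k)|>\gamma t_k$ for small $\varepsilon$. The functions $|A|-\gamma t$ and $|B|-\gamma t$ are nonincreasing, so no defender has met $A$ or $B$ by time $t_k$.

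Let $N_k$ be the set of defenders within $Kd_k$ of $B_k$ at time $t_k$. Call $k$ \emph{favorable} if the positions of these defenders at time $t_k$ have diameter at most $\eta(\sigma_k)|B_k|$. This includes the case where $N_k$ is empty.

\emph{The attacker wins at the first favorable index.} If $N_k$ is empty, it changes to parallel pursuit. Otherwise, let $W'$ be the position of a member of $N_k$. By \eqref{eq:eps}, Lemma \ref{lem:recenter} applies to $W'$ when $\varepsilon$ is small. The attacker restarts \eqref{eq:steer} with center $W'$ and parameter $s'$, which guarantees
\[
|B(t_f)-W'|>\gamma(t_f-t_k)+\eta(\sigma_k)|B_k| .
\]
No member of $N_k$ can then meet $A$ or $B$, because it could follow that player and reach the capture point by time $t_f$.

The other defenders are too far away. At the restart, $|Y|\le d_k+(1-s')Kd_k\le2d_k$. The new parallel phase thus lasts at most $2d_k/(1-\alpha)$ and ends at range at most $5d_k/(1-\alpha)$. So $t_f-t_k\le7d_k/(1-\alpha)^2$, and this bound also holds when $N_k$ is empty. A defender outside $N_k$ starts more than $(K-1)d_k$ from both $A$ and $B$. It closes at a rate of at most $\gamma+1$, so it cannot arrive in time.

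\emph{Some index is favorable.} Suppose that the original radial phase continues from $t_k$ to $t_{k+1}$. Then $t_{k+1}-t_k\le(d_k-d_{k+1})/(1-\alpha)$. Since $K\ge(\gamma+\alpha)/(1-\alpha)$, it follows that $N_{k+1}\subset N_k$.

Put $e=B_{k+1}/|B_{k+1}|$ and $\zeta=\varepsilon+Kd_{k+1}$. By \eqref{eq:eps}, each $D\in N_{k+1}$ satisfies $e\cdot D(t_{k+1})\ge\gamma t_{k+1}-\zeta$. Hence $e\cdot D(t_k)\ge\gamma t_k-\zeta$. Together with $|D(t_k)|\le\gamma t_k$, this gives
\[
|D(t_k)-\gamma t_ke|^2\le2\gamma t_k\zeta .
\]
Choose $\sigma_2,\dots,\sigma_{m+1}$ successively close enough to $1$, and then $\varepsilon$ small enough, that $2\sqrt{2\gamma t_k\zeta}\le\eta(\sigma_k)|B_k|$ for every $k\le m$. The uniform bounds on $t$ and $|B|$ make these choices independent of the play. With them, $N_{k+1}=N_k$ implies that $k$ is favorable.

If no index were favorable, then $N_1,\dots,N_{m+1}$ would be a strictly decreasing chain of nonempty subsets of $m$ defenders. This is impossible. Hence $W\notin\mathcal C_m$ for all $W$ near $W_0$. \hfill$\square$

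\end{document}
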